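# Offline Regression Suffices for √T Regret in Contextual Markov Games with Many Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic contextual Markov games, the $m$-agent version of contextual MDPs, under general offline function approximation. We give an algorithm whose correlated-equilibrium regret is, with probability $1-\delta$, at most
$$\mathrm{poly}(m,A,|S|,H,\log T)\cdot\sqrt{T\log(|\mathcal F||\mathcal P|/\delta)}.$$
Here $A$ bounds the number of actions of one agent, $S$ is the state space, $H$ is the horizon, and $\mathcal F,\mathcal P$ are arbitrary finite realizable classes for the losses and the dynamics. The algorithm makes $\mathrm{poly}(m,A,|S|,\log T)$ calls to least-squares and log-loss oracles, and never enumerates the $A^m$ joint actions. The guarantee holds episode by episode: the policy executed at time $t$, exploration included, has average equilibrium gap of order $t^{-1/2}$. Offline regression therefore achieves the optimal rate in $T$ without the curse of multiagency.

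## 1. Introduction

In a contextual MDP (CMDP; Hallak et al., 2015), side information observed at the start of an episode determines the losses and the dynamics. When contexts are i.i.d., learning reduces to offline regression. Levy et al. (2026a) obtain regret $\widetilde O(H^4\sqrt{T|S|A\log(|\mathcal F||\mathcal P|)})$ from realizability alone. Their method is counterfactual: on each new context, it recomputes what it would have done had that context appeared in all earlier rounds. The analysis treats each context separately and averages only at the end.

We ask whether this reduction survives when many agents act, each with its own loss. The goal is then a correlated equilibrium. A mediator recommends actions, and no agent should gain much by disobeying. The regret is the sum of these gains over the executed policies, which for one agent is the usual CMDP regret.

There are two obstacles. First, an offline oracle is reliable only on the distribution that produced its data. Existing analyses deal with this by counting visits to state-action pairs, and there are now $|S|A^m$ pairs. Second, every experiment must itself be close to an equilibrium. An experiment at a late state changes the incentives at all earlier states. Restoring those incentives takes further experiments, and the direct recursion is exponential in $H$.

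**Table 1.** Guarantees for related problems. "Output only" means that exploration episodes are not charged.

| Work | Setting | Dependence on actions | Guarantee |
|---|---|---|---|
| Levy et al. (2026a; 2026b) | One agent, contexts, offline oracles | $\sqrt A$ | $\sqrt T$ regret |
| Liu et al. (2021) | Tabular games | Exponential in $m$ | $\sqrt T$ regret |
| Jin et al. (2021); Song et al. (2021) | Tabular games | $\mathrm{poly}(m,A)$ | Output only |
| Cui et al. (2023); Wang et al. (2023) | Games with linear structure | $\mathrm{poly}(m,A)$ | Output only |
| **This work** | Games, contexts, offline oracles | $\mathrm{poly}(m,A)$ | $\sqrt T$ regret |

**Main contributions.** We prove a $\sqrt T$ regret bound that is polynomial in the number of agents and assumes only realizability (Theorem 3.1). We know of no earlier bound of this kind with offline oracles. The reduction works with any offline estimator at its own rate (Theorem 3.2). The executed policies use a small public memory. If only the output matters, a variant finds a Markov equilibrium at the same rate (Theorem 3.3).

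The proof has two new ingredients. An optimistic ellipsoid method reduces the $A^m$ joint actions at a state to polynomially many product distributions, whatever the estimation errors. A substitution argument then inserts experiments into an existing equilibrium while preserving the continuation values, so that earlier states rarely need to be solved again.

### 1.1 Related Literature

**Contextual RL.** Counterfactual confidence bounds originate with Xu & Zeevi (2020). They were developed for CMDPs by Levy & Mansour (2023) and Levy et al. (2024; 2026a). Levy et al. (2026b) reduce the horizon dependence to $H$. Simchi-Levi & Xu (2022), Qian et al. (2024) and Hu et al. (2026) give single-agent algorithms with few oracle calls. From this line we take three ideas: replay, bonuses inversely proportional to a visitation probability, and the context-by-context analysis.

**Comparison with the state of the art.** V-learning avoids exponential dependence on $m$ in tabular games (Jin et al., 2021; Song et al., 2021; Mao & Başar, 2021). Its output has memory, following Bai et al. (2020). Daskalakis et al. (2022), Cui et al. (2023) and Wang et al. (2023) learn Markov equilibria using stored roll-in policies, as our Theorem 3.3 does. For nonlinear classes, Wang et al. assume bounded Bellman-Eluder dimension and restrict the deviations to a policy class. Foster et al. (2023a) characterize the sample complexity of general model classes information-theoretically, using online estimation. The general offline-to-online conversion of Foster et al. (2024) is not computationally efficient. Independent learning without a mediator is a different problem (Erez et al., 2022; Foster et al., 2023b).

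**Tools.** Our stage routine builds on the ellipsoid against hope (Papadimitriou & Roughgarden, 2008), which uses the stationarity argument of Hart & Schmeidler (1989). Agarwal et al. (2011) combine cutting planes with low regret in convex bandits. The principle that incentives depend on later play only through continuation values is classical (Abreu et al., 1990). Our use of it resembles barycentric spanners (Awerbuch & Kleinberg, 2008), with the determinant argument of Abbasi-Yadkori et al. (2011).

## 2. Preliminaries

### 2.1 Episodic Loop-Free Markov Games

The states form layers $S_1=\{s_1\},S_2,\dots,S_{H+1}=\{s_{H+1}\}$. Agent $i\in[m]$ has an action set $A_i$ with $2\le|A_i|\le A$. A joint action $\mathbf a$ at $s\in S_h$ leads to $s'\sim P^\star(\cdot\mid s,\mathbf a)$ in $S_{h+1}$. It also produces losses $L_{i,h}\in[0,1]$ with means $\ell_i^\star(s,\mathbf a)$. Given $(s,\mathbf a)$, the losses are independent of the past and of $s'$.

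A *policy with public memory* is described by a finite acyclic graph of *nodes*, each attached to a state.

- A *lottery* publicly selects a random node at the same state.
- A *play node* $e$ at $s\in S_h$ has product distributions $x^j=\prod_i x_i^j$, called *atoms*, with weights $w_j$. It also has a successor node $\mu_{s'}$ for each $s'\in S_{h+1}$. The mediator privately draws $j\sim w$ and $\mathbf a\sim x^j$, and tells agent $i$ only $a_i$. After the transition to $s'$, play continues from $\mu_{s'}$.
- A terminal node is attached to $s_{H+1}$.

A policy is a node at $s_1$. It is *Markov* if it uses one play node per state and no lotteries.

Let $V_i(\mu)$ be the expected remaining loss of agent $i$ from node $\mu$, **divided by $H$**, when everyone obeys. Let $V_i^\dagger(\mu)$ be its minimum when agent $i$ alone deviates. A deviation may depend on the whole past, the current node and the agent's current recommendation.

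For a function $u$ on nodes and an atom $j$ of a play node at $s$, write
$$Q_i^j[u](a)=\mathbb E\big[\ell_i^\star(s,a,\mathbf a_{-i})/H+u(\mu_{s'})\big],\qquad \mathbf a_{-i}\sim x^j_{-i},\quad s'\sim P^\star(\cdot\mid s,a,\mathbf a_{-i}).$$
A deviating agent faces an MDP whose state is the node together with its recommendation. Hence both values are averages at a lottery, and at a play node
$$V_i(e)=\sum_a\sum_j w_jx_i^j(a)\,Q_i^j[V_i](a),\qquad V_i^\dagger(e)=\sum_a\min_{a'}\sum_j w_jx_i^j(a)\,Q_i^j[V_i^\dagger](a').\tag{1}$$
The correlated-equilibrium gap is $\mathrm{gap}(\pi)=\max_i\big(V_i(\pi)-V_i^\dagger(\pi)\big)\in[0,1]$.

### 2.2 Stochastic Contextual Markov Games

Each context $c$ in a finite, arbitrarily large set determines dynamics $P_c^\star$ and losses $\ell_{c,i}^\star$. In episode $t$, the mediator observes a fresh context $c_t\sim\mathcal D$ and executes a policy $\pi^t_{c_t}$. It then observes the states, actions and losses. The regret over $T\ge2$ episodes is
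$$\mathcal R_T=H\sum_{t=1}^T\mathrm{gap}_{c_t}(\pi^t_{c_t}).$$
Every term is nonnegative, and the best deviation may change with the context and the episode.

### 2.3 Offline Function Approximation

We are given finite classes with $P^\star\in\mathcal P$ and $\ell_i^\star\in\mathcal F$ for all $i$. Members of $\mathcal F$ take values in $[0,1]$, and members of $\mathcal P$ respect the layers. On a batch of episodes, the oracles return
$$\hat f_i\in\arg\min_{f\in\mathcal F}\sum\big(f_c(s_h,\mathbf a_h)-L_{i,h}\big)^2,\qquad \hat P\in\arg\max_{P\in\mathcal P}\sum\log P_c(s_{h+1}\mid s_h,\mathbf a_h),$$
where the sums run over episodes and steps.

We use the oracles through the following interface. A *query* is a policy together with at most $N=|S|+mA+1$ *probes*. A probe at step $h$ consists of:

- an event $G$ determined by the states, nodes, atoms and actions up to step $h$;
- a variable $Z=\lambda L_{i,h}/H+u(s_{h+1})$, where $\lambda\in\{0,1\}$ and $0\le u\le1-\lambda/H$.

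An *answer* gives estimates $\hat q,\hat z\in[0,1]$ of $q=\Pr(G)$ and $z=\mathbb E[Z\mid G]$ for each probe. Its *error* is the maximum over the probes of
$$\max\big\{(\sqrt{\hat q}-\sqrt q)^2,\ q(\hat z-z)^2\big\}.$$
If the error is at most $E$, then
$$q\le2\hat q+2E\qquad\text{and}\qquad\hat q\le2q+2E.\tag{2}$$

**Definition 2.1.** Fix a query for every context, and collect $n$ independent episodes using the corresponding policies. An *offline estimator* maps these data to an answer for every context. It has *rate* $\mathcal E$ at confidence $\delta'$ if, for all choices of queries and $n$, with probability at least $1-\delta'$ the mean error over $c\sim\mathcal D$ is at most $\mathcal E(n)$. We take $\mathcal E$ nonincreasing, with $\mathcal E(n)\ge1/n$.

**Lemma 2.2.**

(a) With $m$ least-squares calls and one log-loss call, one obtains the rate $\mathcal E(n)=O\big(m\log(N|\mathcal F||\mathcal P|/\delta')/n\big)$.

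(b) With a single context, empirical averages have rate $O(\log(N/\delta')/n)$, and no function class is needed.

The proof uses standard arguments and appears in Appendix B.

## 3. Main Result: An Oracle-Efficient Algorithm for Many Agents

We first build a deterministic query algorithm for one game, and then replay it on each context. Its accuracy parameter is $\epsilon\in[1/T,1/2]$. All ties are broken by a fixed rule. Set
$$d=\sum_i|A_i|^2,\qquad C=4d+2,\qquad \Gamma=AC+1,\qquad \iota=1+\lceil\log_2T\rceil,$$
$$K=1+\lceil8d(d+1)\ln(2dT)\rceil,\qquad J=\lceil2(m+1)\log_2(34(m+1)T^2)\rceil,$$
$$\Theta=128HK\Gamma J,\qquad\Lambda=18|S|\Theta,\qquad M=(|S|\iota J+1)(|S|\iota K+1).$$

The nodes built at layer $h$ carry fixed *labels*: a vector $U\in[0,\tau_h]^m$, where $\tau_h=(H-h+1)/H$, and a *width* $W\in[0,1]$. Up to estimation error, they will certify
$$U_i\le V_i^\dagger\le V_i\le U_i+W.$$
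The terminal node has labels zero.

### 3.1 The Stage Routine

The routine works at a state $s\in S_h$ with given labelled successors $\mu_{s'}$. Index $\mathbb R^d$ by triples $(i,a,a')$ with $a,a'\in A_i$, and let $Y=\{y\ge0:\|y\|_1\le1\}$. For $y\in Y$, let $x(y)$ be a product distribution satisfying
$$x_i(a)\sum_{a'}y_{i,a,a'}=\sum_{a'}x_i(a')\,y_{i,a',a}\qquad\text{for all }i,a.\tag{3}$$
To obtain one, let $x_i$ be stationary for the stochastic matrix whose off-diagonal entries are $y_{i,a,a'}$.

The routine maintains an ellipsoid, initially the unit ball, and a list of atoms, initially $x(0)$. For atom $j$ it stores:

- a radius $\kappa_j$, initially $1$;
- lower and upper bounds $\underline Q_i^j(a),\overline Q_i^j(a)$ for $Q_i^j[U_i](a)$, initially $0$ and $\tau_h$;
- an estimate $\hat\Omega^j$, initially $0$, of the mean successor width $\Omega^j=\mathbb E[W(\mu_{s'})]$ under $\mathbf a\sim x^j$.

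Define $g^j\in[-1,1]^d$ by
$$g^j_{i,a,a'}=x_i^j(a)\big(\overline Q_i^j(a)-\underline Q_i^j(a')\big).$$
To *cut* an ellipsoid with center $y^0$ along a vector $g$, let $r$ be the maximum of $\langle g,y-y^0\rangle$ over it. Replace the ellipsoid by the smallest one containing its part where $\langle g,y-y^0\rangle\ge-r/(2d)$.

**Propose.** Look for a distribution $w$ on the atoms such that, coordinatewise,
$$\sum_jw_jg^j\le Cb\,\mathbf 1,\qquad\text{where } b=\sum_jw_j\kappa_j.\tag{4}$$
If there is none, do the following:

1. Cut along the vector $g^j$ of the newest atom.
2. While the center lies outside $Y$, cut along the inward normal of a violated constraint of $Y$.
3. Append the atom $x(y^0)$, where $y^0$ is the resulting center, and let $w$ be the point mass on it. This satisfies (4).

Return a new play node $e$ with these atoms, weights and successors. Set $b(e)=b$ and
$$U_i(e)=\sum_a\min_{a'}\sum_jw_jx_i^j(a)\underline Q_i^j(a'),\qquad W(e)=\min\Big\{1,\ \Gamma b+\sum_jw_j\hat\Omega^j\Big\}.\tag{5}$$

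**Refine.** This operation receives a policy containing the latest proposal $e$, and is called only when $b(e)>2K\epsilon$. Choose $j$ maximizing $w_j\kappa_j$. Let $G$ be the event that $e$ is visited and atom $j$ is drawn. Query the policy with these probes:

- the event $G$, with variable $W(\mu_{s'})$;
- for each $(i,a)$ with $x_i^j(a)>0$, the event $G\cap\{a_i=a\}$, with variable $L_{i,h}/H+U_i(\mu_{s'})$.

Halve $\kappa_j$, and set $\hat\Omega^j$ to the estimate $\hat z$ of the first probe. For each other probe, clip $\hat z$ to $[0,\tau_h]$ and set
$$\underline Q_i^j(a)\leftarrow\max\Big\{\underline Q_i^j(a),\ \hat z-\frac{\kappa_j}{x_i^j(a)}\Big\},\qquad\overline Q_i^j(a)\leftarrow\min\Big\{\overline Q_i^j(a),\ \hat z+\frac{\kappa_j}{x_i^j(a)}\Big\}.$$
We call the refinement *adequate* if the queried policy visits $e$ with probability at least $2K\epsilon/b(e)$.

### 3.2 Value-Preserving Experiments

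For each state $s$ and each power of two $\omega\in[\epsilon,1]$, we keep a *bank* $B_{s,\omega}$ of earlier proposals at $s$ with width at most $\omega$. Each stored proposal keeps its own successors. A *slot* over such a set $B$ is the uniform lottery on $B$, with labels
$$U=\frac1{|B|}\sum_{f\in B}U(f),\qquad W=\omega.$$
Each nonempty bank has a *carrier*, which is a stored policy containing a designated slot over that bank.

A bank $B$ *covers* a proposal $e$ if some $\theta\in[-2,2]^B$ satisfies
$$\sum_f\theta_f=1,\qquad\Big\|U(e)-\sum_f\theta_fU(f)\Big\|_\infty\le\epsilon.$$
In that case, we *insert* $e$ into the slot by changing its probabilities, for one query only, to
$$\frac1{2|B|}\ \text{ on }e,\qquad\frac{1-\theta_f/2}{|B|}\ \text{ on each }f\in B.\tag{6}$$
This is a distribution, and its mean label $U$ is within $\epsilon$ of the slot's label.

**Algorithm 1: SafeEq$(\epsilon,\pi^0)$.** The input $\pi^0$ is a fallback policy. Start with empty banks and repeat the following *pass*.

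1. For $h=H,\dots,1$ and each $s\in S_h$, start a new stage routine whose successors are the nodes $\mu_{s'}$ of this pass. Repeat the following until $\mu_s$ is defined.
   - Call Propose to get $e$. Let $\omega$ be the power of two with $\omega/2<W(e)\le\omega$.
   - If $b(e)\le\max\{2K\epsilon,\ W(e)/(4H\Gamma)\}$, call $s$ *settled* and set $\mu_s=e$.
   - Otherwise, if $B_{s,\omega}$ covers $e$, call Refine on its carrier with $e$ inserted.
   - Otherwise, call $s$ *blocked*. Set $e_s=e$ and $\omega_s=\omega$, and let $\mu_s$ be a new slot of width $\omega$ over $B_{s,\omega}\cup\{e\}$.
2. If $W(\mu_{s_1})\le\Lambda\epsilon$, return $\mu_{s_1}$.
3. Set $\rho=\Lambda\epsilon/W(\mu_{s_1})$, and let $\psi$ be the lottery $\rho\,\mu_{s_1}+(1-\rho)\,\pi^0$. Query $\psi$ to estimate, for each blocked $s$, the probability $q_s$ of visiting $\mu_s$.
4. If no blocked state has $\hat q_s\omega_s\ge\Theta\epsilon$, return $\mu_{s_1}$. Otherwise choose one such $s$, add $e_s$ to $B_{s,\omega_s}$, and make $\psi$, with slot $\mu_s$, the carrier of this bank.

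We will show that SafeEq makes at most $M$ queries, whatever the answers.

### 3.3 Counterfactual Replay

**Algorithm 2.** Run phases $k=0,1,\dots$, each consisting of $M$ batches of $n_k=2^k$ episodes. Let $\epsilon_k$ be the projection of $\sqrt{HM\mathcal E(n_k)/\Lambda}$ onto $[1/T,1/2]$.

1. For each context $c$, phase $k$ defines a run of SafeEq$(\epsilon_k,\pi^0)$. Here $\pi^0$ is the output of phase $k-1$ for $c$, or the uniform policy if $k=0$.
2. When $c$ arrives in batch $r$, recompute the runs for $c$ from the stored estimators of earlier batches. Execute the policy of query $r$ of the current run. If that run has ended, execute its output, with no probes.
3. After each batch, fit the offline estimator on that batch alone and store it.

Computation takes place only for contexts that actually arrive.

**Theorem 3.1 (main result).** Run Algorithm 2 with the estimator of Lemma 2.2(a) at confidence $\delta/(2M\iota)$. With probability at least $1-\delta$,
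$$\mathcal R_T\le\widetilde O\Big(H^2|S|^{5/2}m^{11/2}A^{15/2}\sqrt{T\log(|\mathcal F||\mathcal P|/\delta)}\Big).$$
The algorithm makes $\widetilde O(m^4A^4|S|^2)$ oracle calls. Its remaining work is $\mathrm{poly}(m,A,|S|,T)$ arithmetic operations, evaluations of fitted functions, and linear programs of polynomial size. Here $\widetilde O$ hides powers of $\log(mA|S|T)$.

This follows from a per-episode guarantee for an arbitrary estimator.

**Theorem 3.2.** Suppose the estimator has rate $\mathcal E$ at confidence $\delta/(2M\iota)$. With probability at least $1-\delta/2$, Algorithm 2 satisfies, for all $t\le T$,
$$\mathbb E_c\big[\mathrm{gap}_c(\pi_c^t)\big]\le22\sqrt{H\Lambda M\,\mathcal E(\lceil t/(4M)\rceil)}.$$

**Theorem 3.3 (Markov output).** Under the same assumption, for $T\ge M$, a variant uses at most $T$ episodes and returns a context-dependent Markov policy $\hat\pi$. With probability at least $1-\delta$,
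$$\mathbb E_c\big[\mathrm{gap}_c(\hat\pi_c)\big]\le11\sqrt{H\Lambda M\,\mathcal E(\lfloor T/M\rfloor)}.$$
For finite classes, accuracy $\alpha$ therefore takes $\mathrm{poly}(m,A,|S|,H)\log(|\mathcal F||\mathcal P|/\delta)/\alpha^2$ episodes, up to logarithmic factors.

## 4. Regret Analysis

### 4.1 Proof Outline

The estimator is accurate only on average over contexts. We therefore need a bound for one context that is linear in its estimation error, which the algorithm does not know.

**Proposition 4.1.** SafeEq$(\epsilon,\pi^0)$ makes at most $M$ queries for any sequence of answers. Suppose all answers have error at most $E$, and let
$$\Delta=\min\{1,\ 2\Lambda\epsilon+9HE/\epsilon\}.$$
Then the output has gap at most $\Delta$, and every queried policy has gap at most $\mathrm{gap}(\pi^0)+\Delta$.

We first derive the regret bounds from this proposition.

*Proof of Theorem 3.2.* For the analysis, continue the last phase to its end. There are at most $\iota$ phases, and each has $n_k\le T$. The queries of a batch, as functions of $c$, are fixed before the batch begins. By a union bound, with probability at least $1-\delta/2$, every batch of every phase $k$ has mean error at most $\mathcal E(n_k)$.

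On this event, let $E_k(c)$ be the largest error in phase $k$ for context $c$, and let $\Delta_k(c)$ be the corresponding value of $\Delta$. Bounding a maximum by a sum gives $\mathbb E_c[E_k(c)]\le M\mathcal E(n_k)$.

Put $\beta_k=11\sqrt{H\Lambda M\mathcal E(n_k)}$. We claim that $\mathbb E_c[\Delta_k(c)]\le\beta_k$. This is trivial if $\beta_k\ge1$. Otherwise,
$$\sqrt{\frac{HM\mathcal E(n_k)}{\Lambda}}=\frac{\beta_k}{11\Lambda}=\frac{11HM\mathcal E(n_k)}{\beta_k}\in[1/T,1/2].$$
The projection defining $\epsilon_k$ is then inactive, and
$$\mathbb E_c[\Delta_k(c)]\le2\Lambda\epsilon_k+9HM\mathcal E(n_k)/\epsilon_k=\beta_k.$$

By Proposition 4.1, an episode $t$ in phase $k\ge1$ has mean gap at most $\beta_{k-1}+\beta_k\le2\beta_{k-1}$. Moreover $t<4Mn_{k-1}$, which gives the stated bound. In phase $0$ the stated bound exceeds $1$. ∎

*Proof of Theorem 3.1.* Write the rate of Lemma 2.2(a) as $\mathcal E(n)=\gamma/n$. Sum Theorem 3.2 over $t$. Since $\pi^t$ is fixed before $c_t$ is drawn, Azuma's inequality gives, with total probability at least $1-\delta$,
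$$\mathcal R_T\le88HM\sqrt{H\Lambda\gamma T}+H\sqrt{2T\ln(2/\delta)}.$$
Now substitute $M=\widetilde O(m^3A^4|S|^2)$ and $\Lambda=\widetilde O(m^4A^7|S|H)$.

There are at most $M\iota$ batches, each with $m+1$ oracle calls. A replay creates polynomially many nodes, and (3), (4) and the covering test are linear programs. Lemma 4.2 below bounds the number of cuts. Evaluating the stored estimators takes at most $T$ simulated episodes per replay (Appendix B). ∎

### 4.2 Main Technical Novelty: Exploring Without Changing Incentives

The proof of Proposition 4.1 uses three lemmas, proved in Appendix A. The first two hold for arbitrary answers.

**Lemma 4.2.** A stage routine makes fewer than $K$ cuts and creates at most $K$ atoms. Its radii stay in $[\epsilon,1]$, and it is refined at most $K\iota$ times.

**Lemma 4.3.** A bank never has more than $J$ elements.

**Lemma 4.4.** Suppose all answers have error at most $E$ and all refinements are adequate. Put $\xi=E/\epsilon$.

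(a) Every proposal satisfies $W(e)\le2\Gamma b(e)+\xi+\mathbb E_e[W(\mu_{s'})]$, where the expectation is over the true transition from $e$.

(b) Every labelled node $\mu$ at $s_1$ satisfies $\mathrm{gap}(\mu)\le W(\mu)+3H(\xi+\epsilon)$. This remains true, with the original labels, after an insertion made by SafeEq.

Part (b) lets one carrier host many different experiments. Lemma 4.3 shows that the carrier has to be replaced only a few times.

*Proof of Proposition 4.1.*

**Number of queries.** By Lemma 4.2, every proposal has width in $[\epsilon,1]$, and a pass makes at most $|S|K\iota+1$ queries. There are at most $|S|\iota$ banks, and each pass except the last enlarges one of them. By Lemma 4.3 there are at most $|S|\iota J+1$ passes. The total is at most $M$ queries.

If $E>\epsilon$, then $\Delta=1$ and the remaining claims are trivial. Assume from now on that $E\le\epsilon$.

**Refinements are adequate.** When a carrier for $B_{s,\omega}$ is stored, $\hat q_s\ge\Theta\epsilon/\omega$. By (2), its slot is visited with probability
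$$q_s\ge\frac{\Theta\epsilon}{2\omega}-\epsilon\ge\frac{\Theta\epsilon}{4\omega}.$$
An insertion does not change the probability of reaching the slot. By (6), the inserted proposal $e$ is therefore visited with probability at least
$$\frac{\Theta\epsilon}{8J\omega}=\frac{16HK\Gamma\epsilon}{\omega}.$$
A proposal that is refined has $b(e)>W(e)/(4H\Gamma)>\omega/(8H\Gamma)$. The visitation probability thus exceeds $2K\epsilon/b(e)$, and Lemma 4.4 applies.

**Queried policies have small gap.** Each queried policy is a lottery $\rho\mu+(1-\rho)\pi^0$ created in step 3, possibly with one insertion. It has $\rho W(\mu)=\Lambda\epsilon$. Values are averages at a lottery, so Lemma 4.4(b) bounds its gap by
$$\mathrm{gap}(\pi^0)+\Lambda\epsilon+3H(\xi+\epsilon).$$
Since $3H\le\Lambda$ and gaps are at most $1$, the gap is at most $\mathrm{gap}(\pi^0)+\Delta$.

**The output has small gap.** We show that the last pass satisfies
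$$W(\mu_{s_1})\le\Lambda\epsilon+6H\xi.\tag{7}$$
This is immediate if the algorithm returns in step 2. Suppose it returns in step 4, and put $\eta=\xi+4K\Gamma\epsilon$.

At a settled state, $2\Gamma b(\mu_s)\le4K\Gamma\epsilon+W(\mu_s)/(2H)$. Substituting this into Lemma 4.4(a) and rearranging gives
$$W(\mu_s)\le(1+1/H)\big(\eta+\mathbb E_{\mu_s}[W(\mu_{s'})]\big).$$
At a blocked state, $W(\mu_s)=\omega_s$. Let $p_s$ be the probability, under $\mu_{s_1}$, that $s$ is the first blocked state visited. Unroll the recursion up to that state, using $(1+1/H)^H\le3$:
$$W(\mu_{s_1})\le3H\eta+3\sum_{s\text{ blocked}}p_s\omega_s.$$
We have $\rho p_s\le q_s$. No state passed the test in step 4, so (2) gives $q_s\omega_s\le2\Theta\epsilon+2\epsilon\le3\Theta\epsilon$. Therefore
$$W(\mu_{s_1})\le3H\eta+\frac{9|S|\Theta\epsilon}{\rho}=3H\eta+\frac12W(\mu_{s_1}).$$
Thus $W(\mu_{s_1})\le6H\xi+24HK\Gamma\epsilon$, which implies (7). By Lemma 4.4(b), the output has gap at most $2\Lambda\epsilon+9H\xi$. ∎

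## 5. Discussion and Conclusion

The reduction from contextual RL to offline regression extends to many agents at polynomial cost. The rate $\sqrt{T\log|\mathcal F|}$ is necessary already for one agent and one step (Agarwal et al., 2012).

By Lemma 2.2(b), Theorem 3.2 also covers arbitrary tabular games, with only $\mathrm{poly}(m,A,|S|,\log T)$ policy changes. It follows that the theorem has no analogue for Nash equilibria, which need $2^{\Omega(m)}$ payoff queries even at constant accuracy (Rubinstein, 2016).

The result has three limitations. The polynomial factors are large, and we do not claim that they are tight. The regret guarantee uses public memory, while Theorem 3.3 controls only the output. Finally, the mediator observes all actions and losses.

## A. Proofs

### A.1 Bounding the Number of Atoms (Lemma 4.2)

We use the standard shallow-cut formula (Grötschel et al., 1988, Chapter 3). The smallest ellipsoid containing the part $y_1\ge-1/(2d)$ of the unit ball has one semi-axis $1-\frac1{2(d+1)}$ and $d-1$ semi-axes $\sqrt{(d^2-1/4)/(d^2-1)}$. By affine invariance, each cut multiplies the volume by at most
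$$\exp\Big(-\frac1{2(d+1)}+\frac3{8(d+1)}\Big)=\exp\Big(-\frac1{8(d+1)}\Big).$$

The updates keep $\underline Q,\overline Q$ in $[0,\tau_h]$ and never increase an entry of $g^j$. They also maintain
$$x_i^j(a)\big(\overline Q_i^j(a)-\underline Q_i^j(a)\big)\le2\kappa_j.$$
If atom $j$ was created as $x(y^j)$, then (3) gives, at all later times,
$$\langle y^j,g^j\rangle=\sum_{i,a}\Big(\sum_{a'}y^j_{i,a,a'}\Big)x_i^j(a)\big(\overline Q_i^j(a)-\underline Q_i^j(a)\big)\le2\kappa_j.\tag{8}$$

Let $Y_+=\{y\in Y:\langle y,g^j\rangle\ge0\text{ for all }j\}$. This set only shrinks over time. We prove three invariants together, by induction over the operations: the ellipsoid contains $Y_+$, there are at most $K$ atoms, and all radii are at least $\epsilon$.

**Refine.** The chosen atom has $\kappa_j\ge w_j\kappa_j\ge b(e)/K>2\epsilon$ before halving. All three invariants are preserved.

**Propose.** Nothing changes unless (4) is infeasible. In that case, the minimax theorem gives a probability vector $y^*\in\mathbb R^d$ with
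$$\langle y^*,g^j\rangle>C\kappa_j\qquad\text{for all }j.$$
In particular $y^*\in Y_+$, so $y^*$ lies in the ellipsoid.

The newest atom $k$ was created from the current center $y^k$. By (8), the quantity $r$ in the cut along $g^k$ satisfies
$$r\ge\langle g^k,y^*-y^k\rangle>(C-2)\kappa_k=4d\kappa_k.$$
Every $y\in Y_+$ has $\langle g^k,y-y^k\rangle\ge-2\kappa_k\ge-r/(2d)$, so this cut retains $Y_+$. So do the cuts along violated constraints of $Y$.

During these cuts, $Y_+$ contains $(1-\epsilon)y^*+\epsilon Y$. Indeed, on that set each $\langle\cdot,g^j\rangle$ is at least $(1-\epsilon)C\epsilon-\epsilon\ge0$. The ellipsoid therefore keeps volume at least $\epsilon^d/d!\ge(\epsilon/d)^d$.

The initial volume is at most $2^d$, so the total number of cuts is at most $8d(d+1)\ln(2d/\epsilon)\le K-1$. Every atom after the first needs a cut, so there are at most $K$ atoms. This completes the induction.

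Finally, each radius can be halved at most $\iota$ times, which gives at most $K\iota$ refinements. ∎

### A.2 Bounding the Size of a Bank (Lemma 4.3)

Write $v_f=(1,U(f))\in\mathbb R^{m+1}$ and $\sigma=\epsilon/4$, and let $\Sigma=\sigma^2I+\sum_{f\in B}v_fv_f^\top$. We show that $v_e^\top\Sigma^{-1}v_e\le1$ implies that $B$ covers $e$.

Put $u=\Sigma^{-1}v_e$, $\theta'_f=\langle v_f,u\rangle$ and $(r_0,r)=\sigma^2u$, where $r_0$ is the first coordinate. Then
$$v_e=\sum_f\theta'_fv_f+(r_0,r),\qquad\sum_f(\theta'_f)^2+\frac{\|(r_0,r)\|_2^2}{\sigma^2}=u^\top\Sigma u\le1.$$
The first coordinate gives $\sum_f\theta'_f=1-r_0\ge1/2$. Hence $\theta=\theta'/(1-r_0)$ sums to one and lies in $[-2,2]^B$. Moreover,
$$\Big\|U(e)-\sum_f\theta_fU(f)\Big\|_\infty=\frac{\|r-r_0U(e)\|_\infty}{1-r_0}\le4\sigma=\epsilon.$$

Only uncovered proposals enter a bank. Each addition therefore multiplies $\det\Sigma$ by $1+v_e^\top\Sigma^{-1}v_e>2$. Since $\|v_f\|_2^2\le m+1$, comparing the determinant with the trace after $k\ge1$ additions gives
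$$2^k\le(1+k/\sigma^2)^{m+1}\le(17kT^2)^{m+1}.$$
Take logarithms and use $\log_2k\le\log_2(2(m+1))+k/(2(m+1))$ to obtain $k\le J$. ∎

### A.3 Validity of the Labels (Lemma 4.4)

We first show that, at all times,
$$\underline Q_i^j(a)-\xi\le Q_i^j[U_i](a)\le\overline Q_i^j(a)+\xi,\qquad|\hat\Omega^j-\Omega^j|\le\kappa_j+\xi.\tag{9}$$
This holds for a new atom. Consider an adequate refinement. Before halving, $w_j\kappa_j\ge b(e)/K$, so in terms of the new radius we have $\Pr(G)\ge\epsilon/\kappa_j$.

Since $x^j$ is a product distribution, the probe for $(i,a)$ has conditional mean $Q_i^j[U_i](a)\in[0,\tau_h]$. Its event has probability at least $\epsilon x_i^j(a)/\kappa_j$. Therefore
$$\big|\hat z-Q_i^j[U_i](a)\big|\le\sqrt{\frac{\xi\kappa_j}{x_i^j(a)}}\le\frac{\kappa_j}{x_i^j(a)}+\xi.$$
In the same way, $|\hat\Omega^j-\Omega^j|\le\kappa_j+\xi$. The update thus preserves (9).

**Part (a).** By (5) and (9),
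$$W(e)\le(\Gamma+1)b(e)+\xi+\sum_jw_j\Omega^j.$$
This proves the claim, since $\Gamma+1\le2\Gamma$.

**Part (b).** Consider the graph of nodes with or without an insertion. We prove by backward induction that every labelled node at layer $h$ satisfies
$$U_i\le V_i^\dagger+(H-h+1)(\xi+\epsilon),\qquad V_i\le U_i+W+(H-h+1)(2\xi+\epsilon).\tag{10}$$
This holds at the terminal node.

Let $e$ be a proposal at layer $h$, and use the stored quantities as they were when $e$ was created. By (9) and the induction hypothesis,
$$\underline Q_i^j(a')\le Q_i^j[V_i^\dagger](a')+\xi+(H-h)(\xi+\epsilon).$$
Comparing (1) with (5) gives the first inequality of (10), with $\epsilon$ to spare.

For the second inequality, apply (4) at $(i,a,a')$, where $a'$ attains the minimum in (5), and sum over $a$:
$$\sum_{j,a}w_jx_i^j(a)\overline Q_i^j(a)\le U_i(e)+AC\,b(e).$$
Together with (1), (9) and the induction hypothesis, this yields
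$$\begin{aligned}V_i(e)&\le\sum_jw_j\Big(\sum_ax_i^j(a)Q_i^j[U_i](a)+\Omega^j\Big)+(H-h)(2\xi+\epsilon)\\&\le U_i(e)+\Gamma b(e)+\sum_jw_j\hat\Omega^j+2\xi+(H-h)(2\xi+\epsilon).\end{aligned}$$
If $W(e)<1$, this is the second inequality of (10) with $\epsilon$ to spare. If $W(e)=1$, the same conclusion follows from $V_i(e)\le1$.

A slot at layer $h$, with or without an insertion, mixes proposals whose widths are at most its own. Their mean label $U$ is within $\epsilon$ of its label. Averaging their inequalities and using the spare $\epsilon$ proves (10) for the slot.

Adding the two inequalities of (10) at $h=1$ proves part (b). ∎

### A.4 Markov Output (Theorem 3.3)

Replace SafeEq by the following procedure. Each state $s$ stores a Markov policy $\psi_s$, initially uniform, and a number $\nu_s$, initially $0$. A pass has three steps.

1. Going backward over the states, start a new stage routine at each $s$, with the successors built in this pass. While its proposal $e$ has $\nu_sb(e)>2K\epsilon$, call Refine on $\psi_s$ with its node at $s$ replaced by $e$, and propose again. Let $\mu_s$ be the final proposal.
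2. Query the Markov policy $\pi=\mu_{s_1}$ to estimate the probability $q_s$ of visiting each nonterminal state $s$.
3. If some state has $\hat q_s\ge8\max\{\nu_s,\epsilon\}$, choose one, set $\psi_s=\pi$ and $\nu_s=\hat q_s/4$, and start another pass. Otherwise return $\pi$.

Each update at least doubles $\nu_s$ and leaves it in $[2\epsilon,1/4]$. In particular, Refine is called only when $b(e)>2K\epsilon$. There are at most $|S|\iota+1$ passes, so Lemma 4.2 bounds the number of queries by $M$.

Suppose all errors are at most $E\le\epsilon$. By (2), $\psi_s$ reaches $s$ with probability at least $\hat q_s/2-\epsilon\ge\nu_s$, where $\hat q_s$ is the estimate at the time $\psi_s$ was stored. All refinements are therefore adequate.

At termination, (2) gives $q_s\le16\nu_s+18\epsilon$, and hence $q_sb(\mu_s)\le50K\epsilon$. Unrolling Lemma 4.4(a) and applying Lemma 4.4(b),
$$\mathrm{gap}(\pi)\le100|S|K\Gamma\epsilon+H\xi+3H(\xi+\epsilon)\le2\Lambda\epsilon+9H\xi.$$
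If $E>\epsilon$, the last bound is trivial. The output thus satisfies the same bound as in Proposition 4.1.

Replay this procedure for one phase of $M$ batches of size $n=\lfloor T/M\rfloor$, choosing $\epsilon$ as in Algorithm 2. The calculation in the proof of Theorem 3.2 bounds the mean gap of the output by $11\sqrt{H\Lambda M\mathcal E(n)}$. ∎

## B. Auxiliary Lemmas

### B.1 Offline Estimators (Lemma 2.2)

**Empirical averages.** Take $n$ independent episodes from a fixed game. For a probe, let $\hat q$ be the frequency of $G$, and let $\hat z$ be the average of $Z$ over the episodes in $G$, or zero if there are none. Let $X$ be the maximum, over the probes, of $(\sqrt{\hat q}-\sqrt q)^2$ and $\hat q(\hat z-z)^2$.

Chernoff's bound controls the first quantity, because $\mathrm{kl}(\hat q\,\|\,q)\ge(\sqrt{\hat q}-\sqrt q)^2$. Hoeffding's inequality, conditional on $n\hat q$, controls the second. Together they give
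$$\Pr(nX>u)\le4Ne^{-u},\qquad\text{and hence}\qquad\mathbb E\,e^{nX/2}\le5N.\tag{11}$$
Since $q\le2\hat q+2X$, the error of the answer is at most $4X$. This proves part (b).

**Regression.** Call the sequence of states, nodes, atoms and actions of an episode its *record*. Let $\mathsf h_P(c)$ be the squared Hellinger distance $\sum(\sqrt p-\sqrt{p'})^2$ between the laws of the record under $P_c$ and $P_c^\star$. The policy's factors cancel in their likelihood ratio. Markov's inequality for the square root of that ratio gives
$$\Pr(\hat P=P)\le\big(1-\mathbb E_c\mathsf h_P(c)/2\big)^n\le\exp\big(-n\,\mathbb E_c\mathsf h_P(c)/2\big).$$

For $f\in\mathcal F$ and an agent $i$, let $v=\sum_h(f_c-\ell^\star_{c,i})^2(s_h,\mathbf a_h)\in[0,H]$ and $r_{f,i}(c)=\mathbb E[v\mid c]$. Let $\zeta$ be the excess squared loss of $f$ over $\ell_i^\star$ in one episode. Given the record, the losses at different steps are independent. Hoeffding's lemma therefore gives
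$$\mathbb E[e^{-\zeta}\mid c,\text{record}]\le e^{-v/2}\le1-\frac{v}{3H}.$$
It follows that $\Pr(\hat f_i=f)\le\exp\big(-n\,\mathbb E_cr_{f,i}(c)/(3H)\big)$.

Write $\mathsf h=\mathsf h_{\hat P}$ and $r_i=r_{\hat f_i,i}$. By union bounds, with probability at least $1-2\delta'/3$,
$$\mathbb E_c\mathsf h\le\frac{2\ln(3|\mathcal P|/\delta')}n,\qquad\mathbb E_cr_i\le\frac{3H\ln(3m|\mathcal F|/\delta')}n\quad\text{for all }i.\tag{12}$$

**The estimator.** To answer the query for context $c$, simulate $n$ episodes of its policy with dynamics $\hat P_c$ and deterministic losses $\hat f_{i,c}$, and return the empirical averages. The random seed is drawn once and stored, so the answer is a fixed function of $c$. Simulation only samples joint actions and never enumerates them.

Let $(\tilde q,\tilde z)$ be the exact values of a probe in the fitted game, and let $X(c)$ be the quantity in (11) for the simulation. By (11), Jensen's inequality over $c$ and Markov's inequality, with probability at least $1-\delta'/3$,
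$$\mathbb E_cX(c)\le\frac{2\ln(15N/\delta')}n.\tag{13}$$

Fix a context and a probe. Data processing gives $(\sqrt{\tilde q}-\sqrt q)^2\le\mathsf h$. Consequently,
$$(\sqrt{\hat q}-\sqrt q)^2\le2X+2\mathsf h,\qquad q(\hat z-\tilde z)^2\le6X+4\mathsf h.$$

Let $z'$ be the conditional mean of the probe under the true dynamics and the fitted losses. Jensen's inequality gives $q(z'-z)^2\le r_i/H^2$.

It remains to compare $z'$ with $\tilde z$. Let $\alpha$ and $\beta$ be the vectors of square roots of the true and fitted record probabilities, restricted to $G$. Then $\|\alpha\|_2^2=q$ and $\|\alpha-\beta\|_2^2\le\mathsf h$. If both vectors are nonzero,
$$\Big\|\frac\alpha{\|\alpha\|_2}-\frac\beta{\|\beta\|_2}\Big\|_2\le\frac{2\|\alpha-\beta\|_2}{\|\alpha\|_2}.$$
The left side bounds the total variation distance between the two conditional laws, so $q(\tilde z-z')^2\le4\mathsf h$. If either vector is zero, then $q\le\mathsf h$, and the same bound holds for any values in $[0,1]$.

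Combining the three differences, the error of the answer is at most
$$18X+24\mathsf h+\frac3{H^2}\sum_ir_i.$$
Averaging over $c$ and applying (12) and (13) proves part (a). ∎
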